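# How the volume distortions of a Euclidean set are related

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite metric space $X$, let $\eta_k(X)$ be the least distortion of an embedding of $X$ that respects the volumes of $k$-point sets, in the sense of Feige. We determine how these numbers constrain one another when $X$ is Euclidean and $k$ is bounded. Write $\Delta_j$ for $\eta_{j+1}^{\,j}$. Then $\Delta_{a+b+1}\ge\Delta_a\Delta_b$ up to a constant, and $\Delta_{ta}\ge\Delta_a^t$ up to a factor polylogarithmic in $\Delta_{ta}$. Conversely, every finite sequence with $\Delta_0=\Delta_1=1$ that obeys these two rules is attained by a Euclidean set, up to constants depending only on the length of the sequence. In particular, for every $k\ge2$ there are Euclidean sets with $\eta_2,\dots,\eta_k$ bounded and $\eta_{k+1}$ arbitrarily large. Our examples have very large cardinality and dimension.

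## 1 Introduction

For a set $S$ of $k$ points in Euclidean space, let $\mathrm{Evol}(S)$ be the $(k-1)$-dimensional volume of its convex hull. For a $k$-point metric space $S$, let $\mathrm{Vol}(S)$ be the largest value of $\mathrm{Evol}(\psi(S))$ over contractions $\psi$. A contraction $\phi$ of a finite metric space $X$ into Euclidean space is *$(k,\eta)$-volume respecting* if $\mathrm{Evol}(\phi(S))\ge \mathrm{Vol}(S)/\eta^{k-1}$ for all $k$-sets $S\subset X$. We denote the least possible $\eta$ by $\eta_k(X)$. Thus $\eta_2$ is the usual Euclidean distortion [3]. Feige [7] introduced these embeddings in order to approximate the bandwidth. In his analysis, sets of $k$ points control the $k$th moment of the stretch of an edge.

Most later work bounds $\eta_k(X)$ in terms of $n=|X|$. Krauthgamer, Lee, Mendel and Naor [8] proved that $\eta_k=O(\log n)$ for all $k$. For Euclidean sets, Lee [10] proved that $\eta_k=O(\sqrt{\log n}\,(\log k)^{1/4})$, improving on Rao [15]. Krauthgamer, Linial and Magen [9] studied paths, trees, cubes and expanders.

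Less is known about how the numbers $\eta_k(X)$ of a single space are related. Distances do not control areas: the path has $\eta_2=1$ and unbounded $\eta_3$ [5, 9]. It is natural to ask whether this continues, or whether there is some $k$ such that a bound on $\eta_k$ implies a bound on each later distortion. More generally, *which sequences $(\eta_2,\eta_3,\eta_4,\dots)$ occur?* We know of no earlier treatment of this question.

We answer it for Euclidean sets and any fixed number of terms, up to factors polylogarithmic in the distortions. The answer has two notable consequences.

- The hierarchy never collapses. For every $k\ge 2$ there are Euclidean sets in which every simplex with at most $k$ vertices has volume within a constant of optimal, and for which $\eta_{k+1}$ is arbitrarily large.
- The distortions are ordered by *divisibility* of the dimension. For $k\ge3$, the bound $\eta_k=O(\eta_l\sqrt{\log 2\eta_l})$ holds for all Euclidean sets if and only if $k-1$ divides $l-1$. For example, $\eta_5$ is essentially at least $\eta_3$, while $\eta_4$ can be as small as $O(\eta_3^{2/3})$.

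We also show that the divisibility rule fails for general metric spaces.

### 1.1 Overview

A simple example separates triangles from tetrahedra. The set $\{0,1\}^N\subset R^N$ has no obtuse angles, so its $\eta_3$ is bounded. For a contraction $f$, let $E_r$ be the mean of $|f(x)-f(y)|^2/r$ over pairs at Hamming distance $r$. For a random square $x_1x_2x_3x_4$ of side $\sqrt r$, the mean of $|f(x_1)-f(x_2)+f(x_3)-f(x_4)|^2$ is $4r(E_r-E_{2r})$. Summing over $r=1,2,4,\dots$ shows that some square has a nearly flat image. This telescoping argument is in the spirit of Enflo [6] and of Newman and Rabinovich [13].

In general we replace the square by a regular simplex together with its center. The difficulty is to force one such configuration to be flat without creating a smaller flat set. Products cannot be used, because they contain squares. We instead glue copies of a set along a tree, where the geometry can be controlled, and then pass to a finite quotient, where we can average. Consecutive scales are compared by Ball's Markov type inequality [2], which Linial, Magen and Naor [11] applied to graphs of large girth. The quotients come from Bowen's periodic approximation theorem [4] and the homology covers of Arzhantseva, Guentner and Špakula [1] (see also Ostrovskii [14]).

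The divisibility rule has the following explanation. A flat simplex can be repaired by lifting a neighborhood of one vertex into new dimensions. Such repairs become expensive only when they are nested at many scales. So a simplex that cannot be repaired has a much smaller flat simplex next to one of its vertices. Substituting the small simplex for that vertex adds the dimensions and multiplies the losses. To perform all repairs at once we let the scale of the embedding vary from point to point, as in measured descent [8].

### 1.2 Roadmap

Section 2 states the results. Section 3 presents the tools. Section 4 derives the main theorems from them, and Section 5 proves the lemmas of Section 3. Section 6 lists open problems.

### 1.3 Notation

A *Euclidean set* is a subset of a Hilbert space. The *dimension* of a finite nonempty set $S$ is $\dim S=|S|-1$. We fix an integer $K\ge2$ and consider volumes only of sets of dimension at most $K$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on $K$. Logarithms are in base 2.

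For Euclidean $S$ put $\mathrm{vol}(S)=(\dim S)!\,\mathrm{Evol}(S)$. Then $\mathrm{vol}(S)^2$ is the determinant of the quadratic form $|\sum_x\lambda_xx|^2$ on the space $\{\lambda\in R^S:\sum_x\lambda_x=0\}$. Determinants on this space are always taken in a basis of its integer points. We write $\lambda(A)=\sum_{x\in A}\lambda_x$.

As in [7], $\mathrm{Tvol}(S)$ is the product of the edge lengths of a minimum spanning tree of $S$. No spanning tree has a smaller product. For a singleton, $\mathrm{vol}=\mathrm{Tvol}=1$.

## 2 The results

The *fatness* of $S$ under a map $\phi$ is
$$v_\phi(S)=\mathrm{vol}(\phi(S))/\mathrm{Tvol}(S).$$
For Euclidean $S$, its fatness under the identity is written $v(S)$. Define
$$\Delta_j(X)=\min_{\phi}\ \max_{S\subset X,\ \dim S\le j}\ 1/v_\phi(S),$$
where $\phi$ ranges over contractions. Section 3.1 shows that $\Delta_j\asymp\eta_{j+1}^{\,j}$ for $1\le j<|X|$. Always $\Delta_0=1$, and $\Delta_1=1$ for Euclidean sets.

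**Theorem 1** *(a) Every finite metric space satisfies $\Delta_a\Delta_b\lesssim\Delta_{a+b+1}$ for all $a,b\ge0$ with $a+b+1\le K$.*

*(b) Every finite Euclidean set satisfies $\Delta_a^t\lesssim\Delta_{ta}(\log 2\Delta_{ta})^{ta/2}$ for all integers $a,t\ge1$ with $ta\le K$.*

**Theorem 2** *Let $2\le i\le K$ and $M\ge1$. There is a finite Euclidean set $X$ with $\Delta_i(X)\gtrsim M$ in which every subset $S$ of dimension $j\le K$ has $v(S)\gtrsim M^{-\lfloor j/i\rfloor}$.*

Both theorems are proved in Section 4. Theorem 2 implies that there are no further relations.

**Theorem 3** *Let $A_0=A_1=1$ and $A_2,\dots,A_K$ satisfy $A_{a+b+1}\ge A_aA_b$ and $A_{ta}\ge A_a^t$ whenever the indices lie in $\{0,\dots,K\}$. Then some finite Euclidean set $X$ has $\Delta_j(X)\asymp A_j$ for all $j\le K$.*

**Proof:** The case $b=0$ shows that $A_j$ is nondecreasing. For $2\le i\le K$ let $X_i$ be given by Theorem 2 with $M=A_i$. Put the $X_i$ in orthogonal subspaces, and translate them to the vertices of a huge regular simplex in a further orthogonal subspace. Their union $X$ has $\Delta_i(X)\ge\Delta_i(X_i)\gtrsim A_i$.

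Let $S\subset X$ have dimension $j$, and let its nonempty parts $S\cap X_i$ have dimensions $j_i$. Since $\sum(j_i+1)=j+1$,
$$\frac1{v(S)}\lesssim\prod_i\frac1{v(S\cap X_i)}\lesssim\prod_iA_i^{\lfloor j_i/i\rfloor}\le\prod_iA_{j_i}\le A_j.\qquad\Box$$

For exponents the description is therefore exact. Put $\alpha_0=\alpha_1=0$. There are finite Euclidean sets $X_M$ with $\Delta_j(X_M)=M^{\alpha_j+o(1)}$ for all $j\le K$, as $M\to\infty$, if and only if $\alpha_{a+b+1}\ge\alpha_a+\alpha_b$ and $\alpha_{ta}\ge t\alpha_a$ throughout this range.

**Corollary 4** *Let $3\le k\le K+1$ and $2\le l\le K+1$, and consider finite Euclidean sets with more than $K$ points. If $k-1$ divides $l-1$, then always $\eta_k\lesssim\eta_l\sqrt{\log2\eta_l}$. Otherwise there are sets with $\eta_k$ arbitrarily large and $\eta_l\lesssim\eta_k^{1-1/(l-1)}$. These sets have $\eta_2,\dots,\eta_{k-1}\lesssim1$.*

**Proof:** Apply Theorem 1(b) with $a=k-1$, or Theorem 2 with $i=k-1$. $\Box$

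## 3 Fat sets

### 3.1 Basic properties of fatness

For $x\notin S$,
$$\mathrm{Tvol}(S\cup\{x\})\le d(x,S)\,\mathrm{Tvol}(S)\lesssim \mathrm{Tvol}(S\cup\{x\}).\tag{1}$$
The first inequality is clear. For the second, take a minimum spanning tree of $S\cup\{x\}$ and contract the shortest edge at $x$ onto its other endpoint. Each remaining edge at most doubles.

Adding $x$ multiplies $\mathrm{vol}(\phi(S))$ by at most the distance from $\phi(x)$ to $\phi(S)$. So for maps with Lipschitz constant $\lesssim1$,
$$S\subset S'\ \Longrightarrow\ v_\phi(S')\lesssim v_\phi(S).\tag{2}$$
For contractions, $v_\phi\le1$ by Hadamard's inequality. Theorem 3 of [7] states that a $k$-point metric space satisfies $\mathrm{Vol}(S)\le \mathrm{Tvol}(S)/(k-1)!\le2^{(k-2)/2}\mathrm{Vol}(S)$. Together with (2), this gives $\Delta_j\asymp\eta_{j+1}^{\,j}$.

### 3.2 The Gaussian embedding

For $r>0$ let $\Phi_r$ be Schoenberg's map [16] from Hilbert space to Hilbert space, defined by
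$$\langle\Phi_r(x),\Phi_r(y)\rangle=r^2e^{-|x-y|^2/2r^2}.$$
It is a contraction into the sphere of radius $r$. It decouples separated clusters and retains the linear structure of each.

**Lemma 5** *Let $S$ be Euclidean of dimension at most $K$.*

*(a) Let $x_0\in A\subset S$, with $\mathrm{diam}\,A\lesssim r$ and $d(A,S\setminus A)\gtrsim r$. Then for all $\lambda\in R^S$,*
$$\Big|\sum_{x\in S}\lambda_x\Phi_r(x)\Big|\gtrsim r|\lambda(A)|+\Big|\sum_{x\in A}\lambda_x(x-x_0)\Big|.$$

*(b) Let $S_1,\dots,S_p$ be the $r$-components of $S$, that is, the components of the graph that joins points at distance at most $r$. Then $v(\Phi_r(S))\gtrsim\prod_cv(S_c)$.*

The proof is in Section 5.1.

### 3.3 Tree sums and blocks

Fix $i$ and $M$ as in Theorem 2, and put $g(j)=M^{-\lfloor j/i\rfloor}$. Let $c_0=c_1=1/2$. For $j\ge2$ let $\sigma_j=c_{j-1}^{K+1}$ and $c_j=\zeta\sigma_j$, where $\zeta\le2^{-K}$ is a positive constant depending only on $K$.

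**Definition 1** *For $1\le\kappa\le2$, a Euclidean set is* $\kappa$-good *if each subset $S$ of dimension $j\le K$ has $v(S)\ge\kappa c_jg(j)$.*

The condition is automatic for $j\le1$. Our construction has about $M^2$ rounds, so it cannot lose a constant factor in $\kappa$ per round. It can afford a constant factor whenever a set splits. Indeed $g(a)g(b)\ge g(a+b)$, so at most $K+1$ good sets $S_c$, each of dimension less than $j$, satisfy
$$\prod_cv(S_c)\ge\sigma_j\,g\Big(\sum_c\dim S_c\Big).\tag{3}$$
We call a $j$-dimensional set *safe* when we have shown that $v(S)\gtrsim\sigma_jg(j)$. We prove finitely many estimates of this form, with constants independent of $\zeta$. We choose $\zeta$ so that each of them implies $v(S)\ge3c_jg(j)$.

A *tree sum* of Euclidean sets, called *pieces*, is formed by attaching the pieces one at a time. Each new piece shares one point with the set built so far, and its difference vectors are orthogonal to all earlier ones. The incidence graph of points and pieces is a tree, and squared distances add along its paths.

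**Lemma 6** *A tree sum of $\kappa$-good pieces is $\kappa$-good.*

**Lemma 7** *In a tree sum of pieces of diameter at most $D$, every set $S$ of dimension at most $K$ has a partition into parts $S_c$ of diameter at most $2KD$ with $v(S)\gtrsim\prod_cv(S_c)$. In particular, if the pieces are $1$-good, $\dim S\ge2$ and $\mathrm{diam}\,S>2KD$, then $S$ is safe.*

Now let $Y$ be a finite Euclidean set with a symmetric probability distribution $\mu$ on ordered pairs of its points. The pairs in the support of $\mu$ are called *struts*, and we assume that their lengths lie in $[1/2,2]$. Let $T$ be a multiple of 4. A *chain* is a tree sum of $T$ copies of $Y$, with one strut chosen in each copy and the head of each chosen strut glued to the tail of the next. The *ends* of the chain are the first tail and the last head. A *rod* is a pair of points at distance 1.

An *open block* is the tree sum of $i$ rods with a common endpoint $o$ and $i$ chains, one starting at the other end of each rod. Let $\hat e_1,\dots,\hat e_i$ be the unit vectors pointing from the first end of each chain to the last. They are orthonormal. Put $\theta=1-M^{-2}$, and let $G$ be the $i\times i$ matrix with diagonal entries 1 and other entries $-\theta/(i-1)$. Its eigenvalues are $M^{-2}$, on the all-ones vector, and $1+\theta/(i-1)\in[1,2]$. Let $U$ act as $G^{1/2}$ on the span of the $\hat e_t$ and as the identity on its orthogonal complement. A *block* is the image of an open block under $U$.

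**Lemma 8** *If $Y$ is $\kappa$-good and $1\le\kappa'<\kappa$, then for all sufficiently large $T$ every block is $\kappa'$-good.*

Lemmas 6, 7 and 8 are proved in Section 5.2.

### 3.4 Finite quotients

**Lemma 9** *Let $\hat X$ be a Euclidean set whose bounded subsets are finite. Let a finitely generated free group $\Gamma$ act on $\hat X$ freely and isometrically, with finitely many orbits. For all $\Lambda,\rho,\epsilon>0$ there are a normal subgroup $N$ of finite index, whose nontrivial elements move every point by more than $\rho$, and a map $F$ from $\hat X/N$ to Euclidean space with*
$$\Big|\,|F(x)-F(y)|^2-2\Lambda^2\big(1-e^{-d_N(x,y)^2/2\Lambda^2}\big)\Big|\le\epsilon\quad\text{for all }x,y.$$
*Here $d_N$ is the quotient metric.*

A subset of $\hat X/N$ of diameter at most $\rho/4$ lifts isometrically to $\hat X$: lift one point, and take the nearest lifts of the others.

The next lemma passes from struts to much longer pairs, which are locally almost orthogonal to one another.

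**Lemma 10** *Let $Y,\mu,T$ be as in Section 3.3, let $\rho\ge\mathrm{diam}\,Y+2\sqrt T$, and let $\epsilon>0$. There are a tree sum $\hat Z$ of copies of $Y$, a map $\pi$ from $\hat Z$ onto a finite Euclidean set $Z$, and a nonempty family $\mathcal E$ of ordered pairs in $Z$, called* links*, with the following properties.*

1. *The map $\pi$ preserves distances of at most $\rho$ up to a factor $1\pm\epsilon$. Each link is the image of the ends of a chain.*
2. *Each $R\subset Z$ of diameter at most $\rho$ has a lift to $\hat Z$ that preserves distances up to a factor $1\pm\epsilon$. The links contained in $R$ lift to the ends of chains, no two of which share a copy of $Y$.*
3. *For each contraction $f$ of $Z$,*
$$\mathop{\rm avg}_{(x,y)\in\mathcal E}|f(x)-f(y)|^2\le T\max E_\mu|f(\pi x)-f(\pi y)|^2+\epsilon,$$
*where the maximum is over the copies of $Y$ that form $\hat Z$.*

Lemmas 9 and 10 are proved in Section 5.3.

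## 4 Comparing the distortions

### 4.1 The two inequalities

**Proof: (Theorem 1(a).)** Let $\phi$ attain $\Delta_{a+b+1}$. Some $S$ of dimension at most $a$ has $0<v_\phi(S)\le1/\Delta_a$. Take a contraction $f:S\to R^{\dim S}$ with $v_f(S)\gtrsim1$, and extend each coordinate to a 1-Lipschitz function on $X$. Let $P$ be the orthogonal projection whose kernel is spanned by the differences of $\phi(S)$. The map $\psi=P\phi\oplus f$ has Lipschitz constant $\lesssim1$.

The differences of $\psi(S)$ span the second summand. Hence for every $R$ of dimension at most $b$,
$$\mathrm{vol}(\psi(S\cup R))=\mathrm{vol}(f(S))\cdot\frac{\mathrm{vol}(\phi(S\cup R))}{\mathrm{vol}(\phi(S))}.$$
By (2), $v_\psi(R)\gtrsim v_\psi(S\cup R)\gtrsim v_\phi(S\cup R)/v_\phi(S)\ge\Delta_a/\Delta_{a+b+1}$. $\Box$

**Proof: (Theorem 1(b).)** Let $\phi$ attain $\Delta_{ta}$. Replacing $X$ by its image under $(\mathrm{id}\oplus\phi)/\sqrt2$ changes distances by a factor of at most $\sqrt2$. So we may assume that $v(R)\ge1/\Delta$ whenever $\dim R\le ta$, where $1\le\Delta\lesssim\Delta_{ta}$. It suffices to find a map $\psi$ with Lipschitz constant $\lesssim\sqrt{\log2\Delta}$ such that $v_\psi(S)\gtrsim\Delta^{-1/t}$ whenever $\dim S\le a$.

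*The embedding.* For integers $m\le ta$ and $s\ge1$, let $h_{m,s}(x)$ be the least radius of a closed ball about $x$ that contains a set $R\subset X$ with $\dim R\le m$ and $v(R)\le2^{-s}$. Discard the pairs $(m,s)$ for which no such $R$ exists. At most $K\log\Delta$ functions remain, all positive and 1-Lipschitz.

Let $\omega:R\to[0,1]$ be a 4-Lipschitz function that equals 1 on $[1/2,2]$ and vanishes outside $(1/4,4)$. For each remaining function $h$ put
$$\Psi_h(x)=\bigoplus_r\omega(h(x)/r)\,\Phi_r(x),$$
where $r$ ranges over the integer powers of 2. Each summand is 5-Lipschitz, and at most four are nonzero at any point. So $\psi=\mathrm{id}\oplus\bigoplus_h\Psi_h$ has the required Lipschitz constant.

Fix $S$ with $\dim S\le a$. For $\lambda\in R^S$ with sum zero, write $\|\lambda\|=|\sum\lambda_x\psi(x)|$. Suppose that $x_0\in A\subset S$, $\mathrm{diam}\,A\le h(x_0)/10$ and $d(A,S\setminus A)\gtrsim h(x_0)$. Choose $r$ within a factor $\sqrt2$ of $h(x_0)$, so that $\omega(h/r)=1$ on $A$. Lemma 5(a), applied to the weights $\lambda_x\omega(h(x)/r)$, gives
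$$h(x_0)|\lambda(A)|+\Big|\sum_{x\in A}\lambda_x(x-x_0)\Big|\lesssim\|\lambda\|.\tag{4}$$

*Decomposing $S$.* We build a tree of subsets $A\subset S$, each with a marked point $x_A\in A$. The root is $S$ and the leaves are singletons.

Let $A$ be a node of diameter $L>0$. Let $\rho$ be the pointwise maximum of the functions $h$ with $h(x_A)\le2L$. It is 1-Lipschitz and at most $3L$ on $A$. If there is no such $h$, put $\rho=0$ and $\gamma=1$, and split $A$ into singletons.

Otherwise consider the ratios $|x-y|/\max(\rho(x),\rho(y))$ for $x,y\in A$. By the pigeonhole principle there is $\gamma$ with $1\lesssim\gamma\le1/100$ such that no ratio lies in $(\gamma/100,\gamma]$. Call $x,y$ equivalent if their ratio is at most $\gamma/100$. Their $\rho$-values then differ by a factor of at most $1.01$. Two points equivalent to a third thus have ratio at most $\gamma$, so this is an equivalence relation. Split $A$ into its classes.

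Let the children be $A_1,\dots,A_p$, with marked points $x_1=x_A,x_2,\dots,x_p$, and put $r_c=\rho(x_c)$. Then
$$\mathrm{diam}\,A_c\le\gamma r_c/50,\qquad d(A_c,S\setminus A_c)\ge\gamma r_c/2.\tag{5}$$
For points of $A\setminus A_c$ the second bound follows from the choice of $\gamma$. For points outside $A$ it follows from $d(A,S\setminus A)\ge25L$, which is a consequence of (5) one level up. The first bound shows that $p\ge2$.

For nonempty $I\subset\{1,\dots,p\}$ and $\nu\in R^I$ with sum zero, define
$$Q_I(\nu)=\Big|\sum_{c\in I}\nu_cx_c\Big|^2+\sum_{c\in I}r_c^2\nu_c^2,\qquad w(I)=\frac{\sqrt{\det Q_I}}{\mathrm{Tvol}(\{x_c:c\in I\})}.$$
For $|I|=1$ we have $w(I)=1$. When $I=\{1,\dots,p\}$ we write $Q_A$ and $w_A$. Let $W(A)$ be the product of $w_{A'}$ over all internal nodes $A'\subset A$.

**Claim 1** $v_\psi(S)\gtrsim W(S)$.

**Proof:** For each node put $u_A=\sum_{x\in A}\lambda_x(x-x_A)$. Consider an internal node $A$. By (4) and (5), both $|u_{A_c}|$ and $r_c|\lambda(A_c)|$ are $\lesssim\|\lambda\|$. So are $|u_A|$ and $L|\lambda(A)|$. For the root this follows from the summand $\mathrm{id}$ and from $\lambda(S)=0$, and for other nodes it follows from the previous bounds one level up.

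Put $\nu_c=\lambda(A_c)$ for $c\ge2$, and $\nu_1=\lambda(A_1)-\lambda(A)$. Then $\sum\nu_cx_c=u_A-\sum u_{A_c}$, and $r_1\le3L$. Hence $Q_A(\nu)\lesssim\|\lambda\|^2$.

The pairs $(x_1,x_c)$, over all internal nodes, form a spanning tree of $S$. The numbers $\nu_c$ with $c\ge2$ are the coordinates of $\lambda$ in the corresponding integer basis. Summing over nodes and taking determinants gives $\mathrm{vol}(\psi(S))^2\gtrsim\prod_A\det Q_A$. Finally, $\mathrm{Tvol}(S)\le\prod_A\mathrm{Tvol}(\{x_1,\dots,x_p\})$. $\Box$

**Claim 2** *For every node $A$ there is a set $R\subset X$ within distance $2\,\mathrm{diam}\,A$ of $x_A$ such that $\dim R\le t\dim A$ and $v(R)\lesssim W(A)^t$.*

**Proof:** For a leaf take $R=A$. Let $A$ be internal. We first describe a substitution. Let $|I|\ge2$, and for $c\in I$ let $d_c$ be the distance from $x_c$ to the other marked points indexed by $I$. Let $R_c$ be a nonempty set within distance $\min(r_c,d_c/10)$ of $x_c$. The union $R$ of these sets lies within $2L$ of $x_A$ and has dimension $|I|-1+\sum\dim R_c$. If this is at most $K$, then
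$$v(R)\lesssim w(I)\prod_{c\in I}v(R_c).\tag{6}$$
To see this, pick $z_c\in R_c$. We have $|\sum\nu_cz_c|^2\lesssim Q_I(\nu)$, so
$$\mathrm{vol}(R)\le \mathrm{vol}(\{z_c\})\prod\mathrm{vol}(R_c)\lesssim\sqrt{\det Q_I}\,\prod\mathrm{vol}(R_c).$$
Applying (1) repeatedly, with the $z_c$ listed first, gives $\mathrm{Tvol}(R)\asymp\mathrm{Tvol}(\{x_c\})\prod\mathrm{Tvol}(R_c)$. This proves (6).

By (5), we may substitute the sets that induction provides for all the children. We obtain $R$ with
$$\dim R\le p-1+t\sum_c\dim A_c,\qquad v(R)\lesssim w_A\prod_cW(A_c)^t.$$
It remains to gain $t-1$ further factors of $w_A$.

Start with $I=\{1,\dots,p\}$. While $|I|\ge2$ and some $c\in I$ has $r_c>d_c/10$, delete $c$ and recompute the distances. Since $\det Q_I\ge r_c^2\det Q_{I\setminus\{c\}}$, (1) gives $w(I\setminus\{c\})\le10\,w(I)$. So the final set has $w(I)\lesssim w_A$. If it is a singleton, then $w_A\gtrsim1$ and $R$ already suffices.

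Otherwise fix $c\in I$, so that $r_c\le d_c/10$. There is a set $R'$ within distance $r_c$ of $x_c$ with $\dim R'\le\dim R$ and $v(R')\le2v(R)$. If $v(R)>1/2$, take $R'=\{x_c\}$. If not, let $m=\dim R$ and $s=\lfloor\log(1/v(R))\rfloor$. Then $h_{m,s}(x_A)\le2L$, and therefore $h_{m,s}(x_c)\le r_c$, which provides $R'$.

Substitute $R'$ at $x_c$, and keep the other marked points of $I$ as singletons. By (6), the new set has fatness $\lesssim w_Av(R)$. Its dimension is at most $\dim R+p-1$, and it again lies within $2L$ of $x_A$. Perform this step $t-1$ times, and use $\dim A=p-1+\sum\dim A_c$. $\Box$

The two claims give $1/\Delta\lesssim W(S)^t\lesssim v_\psi(S)^t$, as required. $\Box$

### 4.2 The construction

For a contraction $f$, let $u(f)$ be the minimum of $v_f(S)$ over subsets $S$ of its domain with $\dim S\le i$.

**Proposition 11** *There is $\beta>0$, depending only on $K$, such that the following holds for every integer $m\ge0$ and every $0<\epsilon<1/2$. There is a finite $(2-\epsilon)$-good set $Y$, with a distribution $\mu$ on struts of length $1\pm\epsilon$, such that every contraction $f$ of $Y$ satisfies*
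$$E_\mu|f(x)-f(y)|^2\le1+\epsilon+m\big(M^{-2}-\beta u(f)^2\big).\tag{7}$$

**Proof: (Theorem 2.)** Take $m=\lceil M^2\rceil$. The left side of (7) is nonnegative, so $\beta u(f)^2\le3M^{-2}$ for every contraction $f$. Thus $\Delta_i(Y)\gtrsim M$. Goodness is the other assertion of the theorem. $\Box$

**Proof: (Proposition 11.)** For $m=0$ take a rod. To pass from $m$ to $m+1$ we make the following choices, in this order:

1. a pair $(Y,\mu)$ for $m$, with a small tolerance;
2. a large chain length $T$;
3. a large scale $\Lambda$;
4. the set $Z$ and links $\mathcal E$ of Lemma 10, with a large radius and a small tolerance;
5. a quotient from Lemma 9, at scale $\Lambda$, with a large radius and a small tolerance.

We write $o(1)$ for errors that these choices make arbitrarily small, uniformly in $f$, with $K,M,m$ fixed. Let $D$ bound the diameters of $Y$ and of all blocks. We take $\Lambda$ much larger than $KD$. By Lemmas 6 and 8, every tree sum of blocks and copies of $Y$ is $(2-o(1))$-good.

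*An infinite set.* Consider the universal covering tree of the complete bipartite graph between $\mathcal E$ and $\{1,\dots,i\}$. To each vertex over $\{1,\dots,i\}$ assign a copy of $Z$, called a *sheet*. To each vertex over a link $e$ assign a new point, called a *hub*. Join the hub by rods to the tail of $e$ in each of the $i$ adjacent sheets. Let $X_0$ be the resulting tree sum of sheets and rods.

We now change the inner products between different sheets. Identify the difference vectors of each sheet with those of $Z$, and let $\hat e$ be the unit vector along the link $e$. Let $y,y'$ be vectors in different sheets, and let the hubs between these sheets lie over $e_1,\dots,e_n$, in this order. The new inner product of $y$ and $y'$ is
$$\theta\Big(\frac{-1}{i-1}\Big)^n\langle y,\hat e_1\rangle\langle\hat e_1,\hat e_2\rangle\cdots\langle\hat e_n,y'\rangle.\tag{8}$$
All other inner products are unchanged.

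With 1 in place of $\theta$, this form is positive semidefinite. To realize it, work outward from one sheet. At each new hub, use fresh dimensions to complete the existing vector $\hat e$ to $i$ unit vectors with pairwise inner products $-1/(i-1)$. Use the new vectors as $\hat e$ in the $i-1$ new sheets, and place the orthogonal complement of $\hat e$ in each of them in fresh dimensions.

Our form is $\theta$ times this form plus $M^{-2}$ times the form of $X_0$. It therefore defines a Euclidean set $\hat X$, whose distances are at least $1/M$ times those of $X_0$. In particular, bounded subsets of $\hat X$ are finite, and its nonzero distances are bounded below in terms of $Y$ and $M$. The deck group of the covering acts on $\hat X$ as Lemma 9 requires.

**Claim 3** *With a suitable choice in step 4, every $S\subset\hat X$ of dimension at most $K$ and diameter at most $K\Lambda$ has, up to any prescribed error, the same distances as a subset $S^*$ of a tree sum of blocks and copies of $Y$.*

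**Proof:** In $X_0$ the set $S$ has diameter at most $MK\Lambda$. So a path between two of its points uses at most $(MK\Lambda)^2$ rods. Call a hub relevant if it is in $S$ or lies on such a path. Call a point of a sheet relevant if it is in $S$, or is an end of the link of an adjacent relevant hub. In $X_0$, all relevant points are within $MK\Lambda+1+3\sqrt T$ of a fixed point of $S$. Take the radius in Lemma 10 to exceed twice this number.

Lift the relevant points of each sheet into a separate copy of $\hat Z$, and join these copies to the relevant hubs by rods as before. At each relevant hub, the $i$ rods and the $i$ lifted chains form an open block. By property 2, different open blocks share no piece. Applying $U$ to each of them gives a tree sum of blocks and copies of $Y$. Let $S^*$ be the set that corresponds to $S$.

In this tree sum, inner products are again given by (8), now evaluated on the lifted vectors. For $n=1$ this is the definition of $G$. For $n\ge2$ both quantities vanish, because distinct lifted links in one sheet are orthogonal. Inner products within a sheet are unchanged, because $G$ has unit diagonal.

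Thus the squared distances of $S$ and $S^*$ are given by the same expressions in inner products of relevant vectors. The lengths of these expressions and of these vectors are bounded before the tolerance of Lemma 10 is chosen. The lift changes each inner product by an amount that tends to zero with that tolerance. $\Box$

*The finite set is good.* Apply Lemma 9 to $\hat X$, and let $Y'=F(\hat X/N)$. For a small tolerance $F$ is injective. Below we use that $v$ is a uniformly continuous function of the distances when they lie in a fixed compact subset of $(0,\infty)$.

Let $S'\subset Y'$ have dimension $j$, where $2\le j\le K$. Split it into $r$-components with respect to $d_N$, where $r$ is much larger than $\Lambda$. Taking the radius in Lemma 9 above $4Kr$, lift each component isometrically to $\hat X$. Lifts of different components are more than $r$ apart. We obtain $S\subset\hat X$ such that $S'$ and $\Phi_\Lambda(S)$ have arbitrarily close distances. So $v(S')=v(\Phi_\Lambda(S))+o(1)$. There are three cases.

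- $S$ has several $\Lambda$-components. Each is 1-good by Claim 3, so $\Phi_\Lambda(S)$ is safe by Lemma 5(b) and (3).
- $S$ has one $\Lambda$-component and $\mathrm{diam}\,S^*>2KD$. Then $S^*$ is safe by Lemma 7, and $\Phi_\Lambda(S)$ is safe by Lemma 5(b).
- $S$ has one $\Lambda$-component and $\mathrm{diam}\,S^*\le2KD$. Then $\Phi_\Lambda$ is almost isometric on $S$, and $v(\Phi_\Lambda(S))=v(S^*)+o(1)$.

Hence $Y'$ is $(2-o(1))$-good.

*The inequality.* The map $\hat X\to Y'$ is $(1+o(1))$-Lipschitz, and preserves distances of at most $2KD$ up to a factor $1+o(1)$. For a hub $o$, let $z_1,\dots,z_i$ be the heads of its link in the adjacent sheets. In $Y'$ we have $|z_s-o|^2=(1+o(1))T$ and, for $s\ne s'$,
$$|z_s-z_{s'}|^2=(1+o(1))\ell^2,\qquad \ell^2=2T\Big(1+\frac\theta{i-1}\Big)=\frac{2T(i-M^{-2})}{i-1}.$$
Let $\mu'$ choose a uniformly random hub of $Y'$ and then a random pair $(z_s,z_{s'})$ with $s\neq s'$.

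Let $f$ be a contraction of $Y'$. Put $u=u(f)$ and $B=1+m(M^{-2}-\beta u^2)$. Each copy of $Y$ in each sheet is almost isometrically embedded in $Y'$. By (7), the mean of $|f(x)-f(y)|^2$ over its struts is at most $B+o(1)$. By property 3, the mean over the links of any sheet is at most $T(B+o(1))$.

In the finite quotient, a random hub with a random adjacent sheet has the same distribution as a random sheet with a random link. Replacing the tail of the link by the hub changes the squared length of its image by $O(\sqrt T)$. Therefore
$$\mathop{\rm avg}_o\ \frac1i\sum_s|f(z_s)-f(o)|^2\le T(B+o(1)).\tag{9}$$
Let $\bar f$ be the mean of $f(z_1),\dots,f(z_i)$. Then
$$\frac1i\sum_s|f(z_s)-f(o)|^2=|f(o)-\bar f|^2+\frac{i-1}{2i}\mathop{\rm avg}_{s\ne s'}|f(z_s)-f(z_{s'})|^2.\tag{10}$$
The set $\{o,z_1,\dots,z_i\}$ has tree volume $\asymp T^{i/2}$, and its image has volume $\lesssim|f(o)-\bar f|\,T^{(i-1)/2}$. Hence $|f(o)-\bar f|^2\ge\beta u^2T$ for a constant $\beta>0$ depending only on $K$. This defines $\beta$.

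Put $E'=E_{\mu'}|f(x)-f(y)|^2/\ell^2$. From (9) and (10),
$$(1-M^{-2}/i)\,E'\le B-\beta u^2+o(1).$$
Since $E'\le1+o(1)$, we get $E'\le B+M^{-2}-\beta u^2+o(1)$. Scaling $Y'$ by $1/\ell$ completes the induction. $\Box$

### 4.3 Euclidean sets versus general metrics

Theorem 1(b) needs the Euclidean assumption, already for $a=1$ and $t=2$.

**Proposition 12** *There are finite metric spaces with $\Delta_1$ arbitrarily large and $\Delta_2=O(\Delta_1)$.*

**Proof:** Let $H$ be the mod 2 homology cover of a 2-connected cubic graph of girth more than $T$. By [1, Propositions 3.4 and 3.11], $H$ maps into a Hamming cube so that the Hamming distance $\delta$ satisfies $\min(\delta,T)=\min(d_H,T)$. (The argument is recalled in Section 5.3.) By [12], $H$ has a two-fold cover $H'$ whose new eigenvalues are at most $2\sqrt2$. Give $H'$ the metric $d=\sqrt{\min(d_{H'},T)}$. Let $x'$ denote the other point in the fiber of $x$, so that $d(x,x')=\sqrt T$.

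For a contraction $f$, the function $f_-(x)=f(x)-f(x')$ lies in the span of the new eigenvectors. Averaging over edges $xy$ gives
$$4\ge E|f_-(x)-f_-(y)|^2\ge2(1-2\sqrt2/3)\,E|f_-(x)|^2.$$
Hence $\Delta_1=\Omega(\sqrt T)$.

Pull $\delta$ and $d_H$ back to $H'$. Let $\phi$ have squared distances $1+T(1-e^{-\delta/T})$ between distinct points. It is the direct sum of a regular simplex and a Gaussian embedding, and it is $\sqrt2$-Lipschitz. Its squared distances obey the triangle inequality, so its triangles are not obtuse and have $v\ge\sqrt3/2$. It remains to show that $\mathrm{Tvol}(S)=O(\sqrt T)\,\mathrm{Tvol}(\phi(S))$ for triples $S$.

Call a pair $x,y$ twisted if $d_{H'}(x,y')=d_H(x,y)<T$. The map $\phi$ shrinks twisted pairs by a factor of at most $\sqrt T$, and other pairs by $O(1)$. So we are done unless both edges $xy$ and $zy$ of the minimum spanning tree of $\phi(S)$ are twisted. In that case the path through $y'$ shows that $d(x,z)$ is at most a constant times the longer of these two edges. The shorter has length at least 1, and $\mathrm{Tvol}(S)\le\sqrt T\,d(x,z)$. $\Box$

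## 5 Proofs

### 5.1 The Gaussian embedding

**Proof: (Lemma 5.)** (a) We may assume that $r=1$, $x_0=0$ and $S\subset R^K$. Realize $\Phi_1(x)$ as the sequence $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. If $P$ is a polynomial whose degree and coefficients are bounded, the Cauchy–Schwarz inequality gives
$$\Big|\sum_x\lambda_xe^{-|x|^2/2}P(x)\Big|\lesssim\Big|\sum_x\lambda_x\Phi_1(x)\Big|.$$
The polynomial
$$\chi(z)=1-\prod_{x\in A}\Big(1-\prod_{y\in S\setminus A}\Big(1-\frac{\langle z-x,y-x\rangle}{|y-x|^2}\Big)\Big)$$
equals 1 on $A$ and 0 on $S\setminus A$. Its coefficients are bounded, because $|x|\lesssim1\lesssim|y-x|$.

Let $q$ be the polynomial of least degree that agrees with $e^{s/2}$ at the values $s=|x|^2$, $x\in A$. Its coefficients are bounded by Newton's formula, since divided differences are bounded by derivatives. Now take $P(z)=\chi(z)q(|z|^2)$, and then $P(z)=\chi(z)q(|z|^2)\langle z,u\rangle$ for an arbitrary unit vector $u$.

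(b) Choose $x_c\in S_c$. On the vectors $\lambda$ with sum zero, use as integer coordinates the masses $\lambda(S_c)$ for $c\ge2$ and the entries $\lambda_x$ at the points that were not chosen. By (a),
$$\Big|\sum\lambda_x\Phi_r(x)\Big|^2\gtrsim\sum_{c\ge2}r^2\lambda(S_c)^2+\sum_c\Big|\sum_{x\in S_c}\lambda_x(x-x_c)\Big|^2.$$
Taking determinants gives $\mathrm{vol}(\Phi_r(S))\gtrsim r^{p-1}\prod\mathrm{vol}(S_c)$. Also $\mathrm{Tvol}(\Phi_r(S))\le(2r)^{p-1}\prod\mathrm{Tvol}(S_c)$. $\Box$

### 5.2 Tree sums and blocks

**Proof: (Lemma 6.)** By induction it suffices to treat two $\kappa$-good sets $A,B$ that contain the origin and lie in orthogonal subspaces. Let $S\subset A\cup B$ have dimension $j\ge2$ and be contained in neither. Put $S_1=S\cap A$ and $S_2=S\setminus A$.

Suppose first that both parts have at least two points. We may assume that $d(0,S_1)\le d(0,S_2)$. Projecting onto the span of $B$ shows that $\mathrm{vol}(S)\ge\mathrm{vol}(S_1)\,\mathrm{vol}(S_2\cup\{0\})$. Replacing 0 by its nearest point in $S_1$ increases its distances to $S_2$ by a factor of at most $\sqrt2$. So $\mathrm{Tvol}(S)\lesssim\mathrm{Tvol}(S_1)\,\mathrm{Tvol}(S_2\cup\{0\})$. The two dimensions are less than $j$ and add up to $j$, so $S$ is safe by (3).

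Otherwise, exchanging $A$ and $B$ if necessary, $S_2=\{y\}$. Let $d=d(0,S_1)$. If $|y|\ge d$, then $\mathrm{vol}(S)\ge|y|\,\mathrm{vol}(S_1)$ and $\mathrm{Tvol}(S)\le\sqrt2|y|\,\mathrm{Tvol}(S_1)$, so $S$ is safe.

If $|y|<d$, put $\tau=|y|^2/d^2$ and $S'=S_1\cup\{0\}\subset A$. Then
$$\mathrm{vol}(S)^2=\mathrm{vol}(S')^2+|y|^2\mathrm{vol}(S_1)^2,\qquad \mathrm{Tvol}(S)^2\le(1+\tau)^j\,\mathrm{Tvol}(S')^2.$$
Since $\mathrm{Tvol}(S')\le d\,\mathrm{Tvol}(S_1)$, we obtain
$$v(S)^2\ge\frac{v(S')^2+\tau v(S_1)^2}{(1+\tau)^j}\ge(\kappa c_jg(j))^2\,\frac{1+\tau/\zeta^2}{1+2^j\tau}\ge(\kappa c_jg(j))^2.\qquad\Box$$

**Proof: (Lemma 7.)** Suppose that $L=\mathrm{diam}\,S>2KD$, attained by $x,y$. Consider the path from $x$ to $y$ in the incidence tree. For each other point of $S$, delete the node of this path that is nearest to it. The deleted pieces contribute at most $KD^2\le L^2/2$ to $|x-y|^2$. The remaining pieces form at most $K$ runs. So one run contributes a vector $u$ with $|u|^2\ge L^2/2K$.

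This run separates $S$ into $S_1\ni x$ and $S_2\ni y$. The differences of $S_1$, the differences of $S_2$, and $u$ lie in three orthogonal subspaces. Hence $\mathrm{vol}(S)\ge|u|\,\mathrm{vol}(S_1)\mathrm{vol}(S_2)$, while $\mathrm{Tvol}(S)\le L\,\mathrm{Tvol}(S_1)\mathrm{Tvol}(S_2)$. Thus $v(S)\gtrsim v(S_1)v(S_2)$. Repeat within the two parts. The last assertion follows from Lemma 6 and (3). $\Box$

**Proof: (Lemma 8.)** The open block is $\kappa$-good by Lemma 6. Let $S$ be a subset of it with dimension $j\ge2$, let $V$ be the span of its differences, and let $D=\max(1,\mathrm{diam}\,Y)$.

Suppose that $\mathrm{diam}\,S\le2KD$. A path between two points of $S$ crosses each intermediate copy of $Y$ along a strut of length at least $1/2$. So $V$ lies in the span of $\lesssim D^2$ pieces, and the projection of each $\hat e_t$ onto $V$ has squared length $\lesssim D^2/T$. For large $T$ the map $U$ is almost isometric on $V$, and $v(US)\ge(\kappa'/\kappa)v(S)$.

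Suppose now that $\mathrm{diam}\,S>2KD$. We show that $US$ is safe. Put $z=(\hat e_1+\dots+\hat e_i)/\sqrt i$, and let $P$ be the projection onto $V$. For every vector $y$ we have $|y|^2-\theta\langle y,z\rangle^2\le|Uy|^2\le2|y|^2$. Hence
$$v(US)\gtrsim\sqrt{1-\theta|Pz|^2}\ v(S)\ge v(S)/M.\tag{11}$$
Let $W_t$ consist of the last $T/4$ copies of $Y$ in chain $t$. Let $W_0$ consist of $o$ and the first $T/4$ copies in every chain. These $i+1$ regions are at least $\sqrt{T/8}$ apart, which exceeds $2KD$ for large $T$.

If $S$ meets every region, the partition of Lemma 7 has at least $i+1$ parts. Their total dimension is at most $j-i$. So $v(S)\gtrsim\sigma_jg(j-i)=M\sigma_jg(j)$, and $US$ is safe by (11).

If $S$ misses $W_t$ for some $t\ge1$, let $w$ be the sum of the strut vectors in $W_t$. If instead $S$ misses $W_0$, let $w=\sum_tw_t/|w_t|^2$, where $w_t$ is the sum of the first $T/4$ strut vectors of chain $t$. As $x$ ranges over $S$, the value $\langle x-o,w\rangle$ is always 0 in the first case and always 1 in the second. So $w\perp V$. In both cases $\langle z,w\rangle\gtrsim|w|$, because all struts have length in $[1/2,2]$. Hence $1-|Pz|^2\gtrsim1$, and (11) gives $v(US)\gtrsim v(S)$. Lemma 7 completes the proof. $\Box$

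### 5.3 Finite quotients

We use the following theorem of Bowen [4, Theorem 3.4]. If $\Gamma$ is a finitely generated free group and $C$ is a finite set, then every $\Gamma$-invariant probability measure on $C^\Gamma$ is a weak\* limit of finitely supported invariant probability measures.

**Proof: (Lemma 9.)** Scale so that $\Lambda=1$, and put $k(x,y)=e^{-|x-y|^2/2}$. It suffices to find a positive semidefinite kernel on $\hat X/N$ that is within $O(\epsilon)$ of $k_N=e^{-d_N^2/2}$.

Identify $\hat X$ with $\Gamma\times O$, where $O$ is finite. The *word distance* of two points is that of their first coordinates. Choose $n_0\ge1$ so that $k\le\epsilon$ at word distances above $n_0$. Put $n_1=n_0/\epsilon$, and choose $n_2>n_0$ with $e^{-n_2/n_1}\le\epsilon$.

Take the centered Gaussian process on $\hat X$ with covariance $k$. Round its values to a finite set, changing second moments by at most $\epsilon$. By Bowen's theorem there is a finitely supported invariant process $\xi$ such that $k_1(x,y)=E\,\xi(x)\xi(y)$ is within $2\epsilon$ of $k(x,y)$ at word distances up to $n_2$. The kernel $k_1$ is positive semidefinite and bounded in absolute value by $1+2\epsilon$. It descends to $\hat X/N_1$, where $N_1$ is the kernel of the action of $\Gamma$ on the support of $\xi$.

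Free groups are residually finite. So we may shrink $N_1$ until its nontrivial elements move every point by more than $\rho$, and the Cayley graph of $\Gamma/N_1$ has girth more than $2n_2$.

We next use the homology cover, as in [1]. For $\gamma\in\Gamma$, project the path from 1 to $\gamma$ into this Cayley graph, and let $b(\gamma)$ record the parity with which each edge is traversed. Let $N=\{\gamma\in N_1:b(\gamma)=0\}$. This is the kernel of the map from $N_1$ to its mod 2 homology, so it is normal and of finite index in $\Gamma$. The map $b$ descends to $\Gamma/N$.

Let $\delta$ be the Hamming distance between $b(\gamma)$ and $b(\gamma')$. It is at most the word distance in $\Gamma/N$. If $\delta$ is less than the girth, the edges where the parities differ contain no cycle. They then form a path between the images of $\gamma$ and $\gamma'$, and this path lifts to a path between them in $\Gamma/N$. So in this case $\delta$ equals the word distance.

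The kernel $k_2=e^{-\delta/n_1}$ is positive semidefinite, and hence so is $k_1k_2$. Consider two points of $\hat X/N$ at word distance $n$. If $n>n_2$, then both $k_2$ and $k_N$ are at most $\epsilon$. If $n\le n_2$, choose lifts at word distance $n$. All other lifts of the second point are at word distance above $n_0$ from the lift of the first, so $|k_1-k_N|\le3\epsilon$. Moreover $k_2\ge1-\epsilon$ if $n\le n_0$, and $k_N\le\epsilon$ otherwise. In all cases $|k_1k_2-k_N|=O(\epsilon)$. $\Box$

**Proof: (Lemma 10.)** We choose a large scale $\Lambda_1$, then a large integer $s$, and then a large integer $q$.

Take the universal covering tree of the complete bipartite graph between $Y$ and $\{1,\dots,q\}$. The vertices over $Y$ are the points of $\hat Z$. The neighborhood of each other vertex is a copy of $Y$, and $\hat Z$ is the tree sum of these copies. Apply Lemma 9 to the deck group, with scale $\Lambda_1$, radius $10\rho$ and a sufficiently small tolerance. Let $Z=F(\hat Z/N)$, and let $\pi$ be the induced map.

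If $\Lambda_1$ is large in terms of $\rho$ and $\epsilon$, then $\pi$ has the metric property in item 1. Also, a set of diameter at most $\rho$ in $Z$ has $d_N$-diameter at most $2\rho$, so it has the lift required in item 2. We have $\mathrm{diam}\,Z\le2\Lambda_1$, whatever the value of $q$. With $n=|Z|$, the quotient contains $qn/|Y|$ copies of $Y$, and each point lies in $q$ of them, always in the same role.

Choose a random copy, and a strut in it according to $\mu$. This symmetric distribution on pairs defines a stationary reversible Markov chain $Z_0,Z_1,\dots$ on $Z$. Given the current point, the next step uses each of its $q$ copies with equal probability. Ball's inequality [2], which follows from $1-\lambda^T\le T(1-\lambda)$ for $|\lambda|\le1$, gives
$$E|f(Z_T)-f(Z_0)|^2\le T\,E|f(Z_1)-f(Z_0)|^2.\tag{12}$$

Sample $sn$ independent walks of $T$ steps. We claim that for $s$ large in terms of $\Lambda_1$ and $\epsilon$ alone, with probability at least $2/3$ the sample mean of $|f(Z_T)-f(Z_0)|^2$ is within $\epsilon/2$ of its expectation for all contractions $f$.

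Translate $f$ so that $|f|\le2\Lambda_1$. For a standard Gaussian vector $\xi$,
$$|f(x)-f(y)|^2=E_\xi\big(\langle\xi,f(x)\rangle-\langle\xi,f(y)\rangle\big)^2.$$
There is a finite set $C$ of reals, depending only on $\Lambda_1$ and $\epsilon$, such that rounding both inner products to $C$ changes this expectation by at most $\epsilon/6$. So it suffices to obtain error $\epsilon/6$ for each of the $|C|^n$ functions $Z\to C$. By Hoeffding's inequality each fails with probability at most $2e^{-csn}$, where $c>0$ depends only on $C$ and $\epsilon$. A union bound proves the claim.

Discard each walk that uses the same copy in two consecutive steps, or shares a copy with another sampled walk. The copy used in any given step is uniformly distributed. So the expected fraction discarded is at most $T/q+sT^2|Y|/q$. For large $q$, with probability at least $2/3$, this fraction is below $1/2$ and is so small that no sample mean changes by more than $\epsilon/2$.

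Fix an outcome in which both events occur, and let the links be the pairs $(Z_0,Z_T)$ of the surviving walks. Item 3 follows from (12). A surviving walk lifts to a path without backtracking, and so to a chain. Its ends are at most $2\sqrt T\le\rho$ apart, while distinct lifts of a point are more than $10\rho$ apart. So if the link lies in $R$ and the chain starts at the lifted tail, it ends at the lifted head. Different surviving walks share no copy, and neither do their lifts. This completes items 1 and 2. $\Box$

## 6 Discussion

For Euclidean sets and bounded $k$, Theorems 1 and 3 determine all relations among the exponents of the volume distortions. We leave several questions open.

- Can the logarithmic factor in Theorem 1(b) be removed? It comes from using one function $h_{m,s}$ for each level of fatness. Without it, the description would be exact up to constants.
- Which sequences occur for general metric spaces? Theorem 1(a) still applies and Theorem 3 supplies examples, but Proposition 12 shows that there are more.
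- How many points are needed to separate $\eta_{k+1}$ from $\eta_k$? By [8], the gap is $O(\log n)$. The cube of Section 1.1 gives a power of $\log\log n$ for $k=3$. For larger $k$ our construction takes repeated finite covers, and we have no useful bound on its size.

## References

[1] G. Arzhantseva, E. Guentner, J. Špakula. "Coarse non-amenability and coarse embeddings". *Geom. Funct. Anal.* 22 (2012), 22–36.

[2] K. Ball. "Markov chains, Riesz transforms and Lipschitz maps". *Geom. Funct. Anal.* 2 (1992), 137–172.

[3] J. Bourgain. "On Lipschitz embedding of finite metric spaces in Hilbert space". *Israel J. Math.* 52 (1985), 46–52.

[4] L. Bowen. "Periodicity and circle packings of the hyperbolic plane". *Geom. Dedicata* 102 (2003), 213–236.

[5] J. Dunagan, S. Vempala. "On Euclidean embeddings and bandwidth minimization". *Proc. of RANDOM-APPROX*, 2001, 229–240.

[6] P. Enflo. "On the nonexistence of uniform homeomorphisms between $L_p$-spaces". *Ark. Mat.* 8 (1969), 103–105.

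[7] U. Feige. "Approximating the bandwidth via volume respecting embeddings". *J. Comput. System Sci.* 60 (2000), 510–539.

[8] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. "Measured descent: a new embedding method for finite metrics". *Geom. Funct. Anal.* 15 (2005), 839–858.

[9] R. Krauthgamer, N. Linial, A. Magen. "Metric embeddings – beyond one-dimensional distortion". *Discrete Comput. Geom.* 31 (2004), 339–356.

[10] J. R. Lee. "Volume distortion for subsets of Euclidean spaces". *Discrete Comput. Geom.* 41 (2009), 590–615.

[11] N. Linial, A. Magen, A. Naor. "Girth and Euclidean distortion". *Geom. Funct. Anal.* 12 (2002), 380–394.

[12] A. Marcus, D. Spielman, N. Srivastava. "Interlacing families I: bipartite Ramanujan graphs of all degrees". *Ann. of Math.* 182 (2015), 307–325.

[13] I. Newman, Y. Rabinovich. "A lower bound on the distortion of embedding planar metrics into Euclidean space". *Discrete Comput. Geom.* 29 (2003), 77–81.

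[14] M. Ostrovskii. "Low-distortion embeddings of graphs with large girth". *J. Funct. Anal.* 262 (2012), 3548–3555.

[15] S. Rao. "Small distortion and volume preserving embeddings for planar and Euclidean metrics". *Proc. of 15th ACM Symposium on Computational Geometry*, 1999, 300–306.

[16] I. J. Schoenberg. "Metric spaces and positive definite functions". *Trans. Amer. Math. Soc.* 44 (1938), 522–536.
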